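# Between the Spatial Sign Covariance Matrix and Tyler's M-Estimator: The Path, the Risk, and When to Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spatial sign covariance matrix (SSCM) is the first step of the iteration whose limit is Tyler's M-estimator (TME). It was recently shown that the first step can have smaller Frobenius risk than the limit when the dimension $p$ is proportional to the sample size $n$. We determine the path between them. For every shape matrix, however ill-conditioned, the iterates asymptotically follow the straight segment from the SSCM to TME, at geometric rate $p/n$. This gives the number of iterations up to a term bounded in probability. We then compute the risk of every iterate up to $o(1)$, allowing eigenvalues of order $\sqrt p$. Below that order the SSCM is the best iterate. At that order any number of steps can be optimal, the optimal number can be read from the SSCM, and running to convergence is never optimal. Finally, subtracting $p/n$ times the current iterate at each step improves the rate to $n^{-1/2}$ up to logarithms, so that three steps recover TME with vanishing error.

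## I. INTRODUCTION

Heavy-tailed observations may have no covariance matrix, but their dependence can still be described by a shape matrix. We work with the model

$$X_i=\sqrt{W_i}\,\Sigma^{1/2}z_i,\qquad i=1,\dots,n. \tag{1}$$

The $z_i$ are i.i.d. $N_p(0,I)$, and the shape $\Sigma$ is positive definite with trace $p$. The scales $W_i>0$ may depend arbitrarily on each other and on the $z_i$, so centered elliptical samples are included.

Two standard estimators of $\Sigma$ come from one recursion, in which the $W_i$ cancel. Put $c=p/n<1$ and

$$F(V)=c\sum_{i=1}^n\frac{X_iX_i^\top}{X_i^\top V^{-1}X_i},\qquad V_0=I,\qquad V_k=F(V_{k-1}). \tag{2}$$

The *$k$-step estimator* is $\hat\Sigma_k=V_k/\nu_k$, where $\nu_k=\operatorname{tr}(V_k)/p$. The first iterate $S=\hat\Sigma_1$ is the SSCM [1]. The limit $T=\hat\Sigma_\infty$ is TME, which is almost surely the unique positive definite fixed point of $F$ with trace $p$ [2], [3].

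In fixed dimension, TME is asymptotically preferable to the SSCM [4]. Elmerraji, Spall and Díaz [5] showed that the order reverses in Frobenius risk when $p$ and $n$ grow together and the spectrum of $\Sigma$ is bounded above and below. Their theorem compares the two ends of (2). It leads us to ask what the estimators in between are, and which of them is best.

The $k$-step estimators have been studied in fixed dimension [6], [7]. In growing dimension, work on (2) has concentrated on convergence. Franks and Moitra [8] proved that $O(|\log\det\Sigma|+p+\log(1/\varepsilon))$ steps reach accuracy $\varepsilon$ when $n\ge Cp\log^2p$. Lau and Ramachandran [9] extended this to $n\ge Cp$ for a large constant $C$. Holmes [10] describes the trajectory for a fixed sample near the boundary of existence. These results do not identify the intermediate iterates of a high-dimensional random sample, or their risk.

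We borrow several ideas. Couillet, Pascal and Silverstein [11] used a leave-one-out form of the estimating equation to analyze Maronna's estimators. Zhang, Cheng and Singer [12] showed that Tyler's weights are nearly constant for Gaussian data. The expression of the Jacobian through squared entries of a projector is standard; see [10]. Our accelerated iteration is a form of overrelaxation, a device studied for operator scaling in [13].

**Main contribution.** We show that, uniformly over all $\Sigma$,

$$\hat\Sigma_k\approx\theta_kS+(1-\theta_k)T,\qquad \theta_k\asymp(p/n)^{k-1},$$

with an error much smaller than the remaining distance to $T$ (Theorem 1). We use this to find the risk of every iterate (Theorem 2) and the optimal stopping time (Corollary 2). The endpoints $k=1,\infty$ recover the comparison in [5] and locate the threshold where it fails. The same analysis gives a sharp iteration count (Corollary 1) and a much faster iteration (Theorem 3).

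## II. PRELIMINARIES AND ASSUMPTIONS

We measure statistical error by $\operatorname{Risk}(\hat\Sigma)=\mathbb E\|\hat\Sigma-\Sigma\|_F^2$ and compare estimators as in [5].

**Definition 1** (Asymptotic Dominance). An estimator $\hat\Sigma$ *asymptotically dominates* $\hat\Sigma'$ if $\liminf[\operatorname{Risk}(\hat\Sigma')-\operatorname{Risk}(\hat\Sigma)]>0$.

Computational error is measured relative to TME, by $\|M\|_T=\|T^{-1/2}MT^{-1/2}\|_F$. We write

$$D=\|S-T\|_T,\qquad \beta=\frac{\operatorname{tr}\Sigma^2}{p}\in[1,p],\qquad \tau=\frac{\operatorname{tr}\Sigma^4}{p^2}.$$

**Assumption 1** (Proportional regime). As $n\to\infty$, the ratio $c=p/n$ tends to a limit in $(0,1)$.

**Assumption 2** (Bounded second spectral moment). The sequence $\beta$ is bounded.

Assumption 1 holds throughout. Assumption 2 is used only for statements about risk. It allows eigenvalues of order $\sqrt p$ and eigenvalues arbitrarily close to zero.

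An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-m})$ for every $m$. We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le y\log^Cn$ w.o.p. We write $x\asymp y$ if $C^{-1}y\le x\le Cy$ w.o.p. When an estimate has free parameters, one event serves for all of them. Constants and $O_P$ bounds are uniform in $\Sigma$, except that they may depend on the bound in Assumption 2 where it is invoked. We set

$$\eta=n^{-1/2}\log^Cn,$$

with $C$ enlarged finitely many times as needed.

Products, quotients, logarithms and inequalities of vectors are entrywise. The mean entry of $x\in\mathbb R^n$ is $\operatorname{av}(x)$, and $\Pi x=x-\operatorname{av}(x)\mathbf 1$. For $w\in\mathbb R^n$, set

$$M_w=\sum_iw_iz_iz_i^\top,\qquad V(w)=\tfrac1n\Sigma^{1/2}M_w\Sigma^{1/2}.$$

With $v_i=p/(z_i^\top\Sigma z_i)$, we have $S=V(v)$ and $\operatorname{tr}V(w)=p\operatorname{av}(w/v)$.

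**Definition 2** (Leave-One-Out Map). Let $\kappa=(1-c)/c$. For $w>0$, put

$$R_i=(M_w-w_iz_iz_i^\top)^{-1},\qquad h_i=z_i^\top R_iz_i,\qquad L(w)_i=\frac1{\kappa h_i}.$$

Let $\Lambda(s)=\log L(e^s)$, and let $K(s)$ be the Jacobian of $\Lambda$.

Besides Gaussian concentration for Lipschitz functions, we use two standard facts [14]. First, w.o.p. all eigenvalues of $M_{\mathbf 1}$ are of order $n$, also after deleting any one or two observations. Second, the Hanson–Wright inequality gives, for a standard Gaussian $z$, a fixed matrix $J$ and $t\ge1$,

$$\mathbb P\big(|z^\top Jz-\operatorname{tr}J|>Ct\|J\|_F\big)\le2e^{-t}. \tag{3}$$

If $\lambda_j$ are the eigenvalues of $\Sigma$, Chernoff's bound gives

$$\mathbb P(v_i>t)\le e^{1/2}\prod_j(1+t\lambda_j/p)^{-1/2}\le\sqrt{e/t}. \tag{4}$$

By (3) and (4), w.o.p.,

$$\begin{gathered}\|1/v-\mathbf 1\|_\infty\prec\sqrt{\beta/p},\qquad \operatorname{av}(1/v)-1\prec\sqrt{\beta/(np)},\\ \max_iv_i\le e^{\log^2n},\qquad \operatorname{av}(\log_+v)\le C.\end{gathered} \tag{5}$$

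The next two propositions collect the remaining probabilistic input. For $a\in[0,1]$, let

$$w_a=(1-a)\mathbf 1+av,\qquad s_a=\log w_a,\qquad \dot s_a=(v-\mathbf 1)/w_a.$$

By (5), $\|1/w_a\|_\infty\prec1$, so $\|\dot s_a\|\prec\|v-\mathbf 1\|$.

**Proposition 1** (Estimates Along a Segment). Uniformly in $a\in[0,1]$:

a) $\|\Lambda(s_a)-(\log\gamma_a)\mathbf 1\|_\infty\prec n^{-1/2}$ for some scalars $\gamma_a\asymp1$, with $\gamma_0=1$;

b) $\max_{i,j}K_{ij}(s_a)\prec n^{-1}$;

c) $\|\Pi K(s_a)\dot s_a\|\prec n^{-1/2}\|v-\mathbf 1\|$;

d) $\|K(0)\Pi\|_{\rm op}\prec n^{-1/2}$.

**Proposition 2** (Distance Between the Endpoints). We have $1/D=O_P(1)$ and $D=O_P(n^2)$. If $\|\Sigma\|_{\rm op}\ge p(1-n^{-3})$, then also $n^2/D=O_P(1)$.

Both are proved in the Supplement. Proposition 2 is used only in Corollary 1.

## III. MAIN RESULTS

We start from an exact identity: each step of (2) keeps a fraction $c$ of the old weights.

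**Lemma 1** (Weight Recursion). Almost surely, the following hold for all $w=e^s$.

a) $F(V(w))=V(\Phi(w))$, where $\Phi(w)=cw+(1-c)L(w)$. Both $L$ and $\Phi$ are order preserving and homogeneous of degree one.

b) Let $P$ be the rank-$p$ orthogonal projector with entries $P_{ij}=\sqrt{w_iw_j}\,z_i^\top M_w^{-1}z_j$, and let $\ell_i=P_{ii}$. Then $\ell_i=w_ih_i/(1+w_ih_i)$, $K_{ii}=0$, and

$$K_{ij}=\frac{w_j(z_i^\top R_iz_j)^2}{h_i}=\frac{P_{ij}^2}{\ell_i(1-\ell_i)},\qquad j\ne i. \tag{6}$$

Thus $K$ is a stochastic matrix, and $\Lambda$ is nonexpansive in $\|\cdot\|_\infty$.

c) Every row of $K(s+\xi)-K(s)$ has Euclidean norm at most

$$\|\xi\|_\infty\Big(2\max_{i,j}K_{ij}(s)^{1/2}+\|\xi\|_\infty\Big).$$

*Proof.* The Sherman–Morrison formula gives $M_w^{-1}z_i=R_iz_i/(1+w_ih_i)$. The $i$th weight in $F(V(w))$ is therefore $c/(z_i^\top M_w^{-1}z_i)=cw_i+c/h_i$. Since $R_i$ decreases in $w$, this proves a). Differentiating $-\log h_i$ gives the first expression in (6), and the same formula for $M_w^{-1}z_i$ gives the second. The rows sum to one because $P^2=P$.

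For c), fix $i$ and put $r=Pe_i-\ell_ie_i$ and $u=r/\|r\|$, so that $K_{ij}=u_j^2$. The derivative of $P$ in direction $\xi$ is

$$\dot P=\tfrac12\big[(I-P)HP+PH(I-P)\big],\qquad H=\operatorname{diag}(\xi)-\xi_iI,$$

where subtracting $\xi_iI$ has no effect. Since $He_i=0$, we get $\dot Pe_i=\frac12(I-2P)Hr$. The matrix $I-2P$ is orthogonal, and $\dot r$ is $\dot Pe_i$ with its $i$th entry set to zero. Hence $\|\dot u\|\le\|\dot r\|/\|r\|\le\|\xi\|_\infty$. Integrating gives $\|u(s+\xi)-u(s)\|\le\|\xi\|_\infty$. Factoring the difference of squares proves c). ∎

The next lemma says that, near the segment, $L$ returns almost exactly a multiple of Tyler's weights.

**Lemma 2** (Contraction Near the Segment). The following hold w.o.p.

a) $L$ has a fixed point $w^*=e^{s^*}$ with $V(w^*)=T$ and $\|s^*\|_\infty\prec n^{-1/2}$.

b) Fix $C_0$. Uniformly over $a\in[0,1]$ and $\|\xi\|_\infty\le n^{-1/2}\log^{C_0}n$, the vector $s=s_a+\xi$ satisfies

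$$\|\Pi(\Lambda(s)-s^*)\|\prec n^{-1/2}\big(a\|v-\mathbf 1\|+\|\Pi(s-s^*)\|\big).$$

Neither side changes when a constant is added to $s$.

c) $\|V(xw^*)\|_T\asymp\|x\|$ for all $x\in\mathbb R^n$.

*Proof.* For $\xi$ in the cube of part b), Lemma 1c and Proposition 1b give

$$\|K(s_a+\xi)-K(s_a)\|_F\prec n^{-1/2}. \tag{7}$$

Take $a=0$ and use Proposition 1d and $K\mathbf 1=\mathbf 1$. Integrating between two points $\xi,\xi'$ of the cube yields

$$\|\Pi(\Lambda(\xi)-\Lambda(\xi'))\|\le\eta\|\Pi(\xi-\xi')\|. \tag{8}$$

a) Let $x_0=0$ and $x_{j+1}=\Lambda(x_j)$. By Proposition 1a, $\|x_1\|_\infty\le\epsilon:=n^{-1/2}\log^{C_1}n$ for some $C_1$. Nonexpansiveness gives $\|\Pi x_j\|_\infty\le4\epsilon$ for $j\le2$. As long as $\Pi x_0,\dots,\Pi x_j$ lie in the cube of radius $5\epsilon$, (8) gives

$$\|\Pi(x_{j+1}-x_j)\|\le\eta^j\sqrt n\,\epsilon.$$

Since $\sqrt n\sum_{j\ge2}\eta^j\le1$, induction shows that $\Pi x_j$ stays in this cube and converges to some $s^*$.

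The vector $L(w^*)$ is then a multiple of $w^*$, so the $\ell_i$ are all equal. They sum to $p$, so $\ell_i=c$ and $L(w^*)=w^*$. Rescale so that $\operatorname{av}(w^*/v)=1$. By (5), this shifts $s^*$ by $O_\prec(n^{-1/2})$. Uniqueness of TME gives $V(w^*)=T$.

b) We may enlarge the cube to contain $s^*$. By (7) and Proposition 1c,

$$\|\Pi(\Lambda(s_a+\xi)-\Lambda(\xi))\|\le\int_0^a\|\Pi K(s_t+\xi)\dot s_t\|\,dt\prec n^{-1/2}a\|v-\mathbf 1\|.$$

By (8), $\|\Pi(\Lambda(\xi)-s^*)\|\le\eta(\|\Pi(s-s^*)\|+\|s_a\|)$. Since $\|s_a\|\prec a\|v-\mathbf 1\|$, adding the two bounds proves b).

c) At $w^*$, equation (6) gives

$$\|V(xw^*)\|_T^2=\sum_{i,j}x_ix_jP_{ij}^2=x^\top\big[c^2I+c(1-c)K(s^*)\big]x.$$

By (7) and Proposition 1d, $K(s^*)$ is within $\eta$ of $I-\Pi$ in operator norm. ∎

**Theorem 1** (Straight-Line Law). Suppose Assumption 1 holds, and let $\Sigma$ be arbitrary. Put $\theta_k=c^{k-1}/\nu_k$. Then w.o.p., for all $k\ge1$,

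$$\big\|\hat\Sigma_k-\theta_kS-(1-\theta_k)T\big\|_T\le k\eta\,(c+\eta)^{k-1}(1+D). \tag{9}$$

Moreover, $\nu_k\asymp1$ and $\nu_k-1\prec\sqrt{\beta/p}$, uniformly in $k$.

*Proof.* By Lemma 1, $V_k=V(w^{(k)})$, where $w^{(1)}=v$ and $w^{(k+1)}=\Phi(w^{(k)})$. We show that these weights stay near the segment, apply Lemma 2, and return to matrices.

*Step 1.* We claim that, for all $k$,

$$w^{(k)}=\mu_kw_{a_k}e^{\xi_k},\qquad \mu_k\asymp1,\quad a_k\le Cc^{k-1},\quad \|\xi_k\|_\infty\prec n^{-1/2}. \tag{10}$$

Let $\epsilon\prec n^{-1/2}$ bound the error in Proposition 1a, and let $k_0=\lceil\log^3n\rceil$. Starting from $b_1=0$, define for $k\le k_0$

$$\mu_k=c^{k-1}+b_k,\qquad a_k=c^{k-1}/\mu_k,\qquad b_{k+1}=cb_k+(1-c)\mu_k\gamma_{a_k}.$$

Put $\tilde w_k=c^{k-1}v+b_k\mathbf 1=\mu_kw_{a_k}$. By Proposition 1a, $\Phi(\tilde w_k)$ lies between $e^{-\epsilon}\tilde w_{k+1}$ and $e^{\epsilon}\tilde w_{k+1}$. Monotonicity and homogeneity then give

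$$e^{-k\epsilon}\tilde w_k\le w^{(k)}\le e^{k\epsilon}\tilde w_k.$$

In particular, $\nu_k=\operatorname{av}(w^{(k)}/v)=(1+o(1))\mu_k$ by (5).

To bound $\mu_k$ below, note that $w^{(2)}\ge(1-c)L(v)\ge C^{-1}w^*$. The map $\Phi$ preserves this lower bound, so $\nu_k\ge C^{-1}$.

To bound $\mu_k$ above, note that $\operatorname{tr}(M_w^{-1}M_{\Phi(w)})=p$. The arithmetic–geometric mean inequality therefore gives $\det M_{\Phi(w)}\le\det M_w$. Using the Cauchy–Binet formula for the last step,

$$(b_k/2)^p\det M_{\mathbf 1}\le\det M_{w^{(k)}}\le\det M_v\le e^{\sum_i\log_+v_i}\det M_{\mathbf 1}.$$

By (5), $b_k\le C$. This proves (10) for $k\le k_0$.

At $k_0$ we have $c^{k_0-1}\max_iv_i\le1/n$. Hence $w^{(k_0)}$ lies between $e^{-\eta}\mu_{k_0}w^*$ and $e^{\eta}\mu_{k_0}w^*$, and so do all later weights. Thus (10) holds for $k>k_0$ with $\mu_k=\mu_{k_0}$ and $a_k=0$. It follows that $\nu_k\asymp1$ for all $k$.

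*Step 2.* Let $y_k=w^{(k)}/w^*$. Lemma 2c gives $\|y_1-\mathbf 1\|\asymp D$, and then Lemma 2a gives $\|v-\mathbf 1\|\prec1+D$. The recursion reads

$$y_{k+1}-cy_k=(1-c)L(w^{(k)})/w^*.$$

By (10), the entries on the right are of order one, and $\|1/y_k\|_\infty\prec1$. Since $\|\Pi x\|^2=\frac1{2n}\sum_{i,j}(x_i-x_j)^2$, applying a Lipschitz function entrywise increases $\|\Pi x\|$ by at most its Lipschitz constant. We use this for the exponential on the left of Lemma 2b and for the logarithm on the right. The result is

$$\|\Pi(y_{k+1}-cy_k)\|\le\eta\big(c^{k-1}(1+D)+\|\Pi y_k\|\big).$$

Thus $r_k=\|\Pi(y_k-c^{k-1}y_1)\|$ satisfies $r_1=0$ and

$$r_{k+1}\le(c+\eta)r_k+C\eta c^{k-1}(1+D).$$

Consequently $r_k\le Ck\eta(c+\eta)^{k-1}(1+D)$.

*Step 3.* Define

$$\rho_k=y_k-c^{k-1}y_1-(\nu_k-c^{k-1})\mathbf 1. \tag{11}$$

Since $\operatorname{av}(y_k/y_1)=\nu_k$ and $\operatorname{av}(1/y_1)=1$, we have $\operatorname{av}(\rho_k/y_1)=0$. Hence $\operatorname{av}(\rho_k)=-\operatorname{av}((\Pi\rho_k)/y_1)$, which gives $\|\rho_k\|\prec\|\Pi\rho_k\|=r_k$. The matrix in (9) equals $V(\rho_kw^*)/\nu_k$, so Lemma 2c proves (9).

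Finally, $\|1/y_1-\mathbf 1\|_\infty\prec\sqrt{\beta/p}$ by (5) and Lemma 2a. Monotonicity keeps the entries of $y_k$, and hence their weighted average $\nu_k$, between the extreme entries of $y_1$. This proves the last claim when $\|1/y_1-\mathbf 1\|_\infty\le1/2$. Otherwise it follows from $\nu_k\asymp1$. ∎

Theorem 1 does not require $S$ to be close to $T$. By Proposition 2, their distance can be of order $n^2$.

**Corollary 1** (Sharp Iteration Count). Under Assumption 1, uniformly in $\Sigma$ and $k\le n^{1/3}$,

$$\|\hat\Sigma_k-T\|_T=(1+o_P(1))\,\theta_kD.$$

If $e^{-n^{1/4}}\le\varepsilon\le1$, the first $k$ with $\|\hat\Sigma_k-T\|_T\le\varepsilon$ is

$$k_\varepsilon=\frac{\log(D/\varepsilon)}{\log(n/p)}+O_P(1)\ \le\ \frac{\log(n^2/\varepsilon)}{\log(n/p)}+O_P(1).$$

The upper bound is attained when $\|\Sigma\|_{\rm op}\ge p(1-n^{-3})$.

*Proof.* For $k\le n^{1/3}$ we have $k\eta\to0$ and $(c+\eta)^{k-1}\le2c^{k-1}$. Since $1/D=O_P(1)$, the right side of (9) is $o_P(\theta_kD)$. Now use $\theta_k\asymp c^{k-1}$ and Proposition 2. The crossing occurs before $n^{1/3}$ with probability tending to one. ∎

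In the proportional regime, this replaces the terms $p+|\log\det\Sigma|$ of [8], [9] by a logarithm with its exact constant. It also holds for every limiting ratio $n/p>1$. Their criterion uses the inverse iterate and is equivalent to ours for small $\varepsilon$.

We now turn to the risk along the path. Define

$$A=2c\Big(\beta+\frac c{1-c}\Big),\qquad B=A-2c+4\tau.$$

Both are positive, since $\beta\ge1$.

**Theorem 2** (Frobenius Risk of Every Iterate). Under Assumptions 1 and 2, uniformly in $1\le k\le\infty$,

$$\operatorname{Risk}(\hat\Sigma_k)=pc+c\beta+\frac{2c}{1-c}-2Ac^{k-1}+Bc^{2(k-1)}+O(\eta). \tag{12}$$

The proof is in the Appendix. The first three terms are the risk of TME. Moving toward the SSCM gives a gain that is linear in $c^{k-1}$ at a cost that is quadratic. The term $4\tau$ in $B$ is, up to $o(1)$, the squared bias of the SSCM.

**Corollary 2** (Optimal Stopping). Suppose Assumptions 1 and 2 hold and $\beta,\tau$ converge. In a)–c), read $c,\beta,\tau,A,B$ as their limits.

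a) For fixed $k$, $\hat\Sigma_k$ asymptotically dominates TME if and only if $c^{k-1}B<2A$. Thus every sufficiently late fixed iterate dominates TME. The SSCM does so exactly when

$$2\tau<c\Big(\beta+\frac1{1-c}\Big).$$

b) The limiting risk difference from TME is minimized at

$$k^*=\min\{k\ge1:(1+c)c^{k-1}B\le2A\}. \tag{13}$$

The minimizer is unique if the inequality at $k^*$ is strict. For each $c$, every positive integer is the unique minimizer for some sequence of shapes.

c) If $\|\Sigma\|_{\rm op}=o(\sqrt p)$, each fixed iterate asymptotically dominates every later one.

d) Compute $\hat k$ from (13), using $c=p/n$, $\hat\beta=\operatorname{tr}(S^2)/p-c$ and $\hat\tau=\operatorname{tr}(S^4)/p^2$. If the minimizer is unique, then $\hat k=k^*$ w.o.p., and

$$\operatorname{Risk}(\hat\Sigma_{\hat k})=\inf_{1\le k\le\infty}\operatorname{Risk}(\hat\Sigma_k)+o(1).$$

*Proof.* By (12), the limiting difference from TME is $f(c^{k-1})$, where $f(\theta)=B\theta^2-2A\theta$. This gives a). The identity

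$$f(c\theta)-f(\theta)=(1-c)\theta\,[2A-(1+c)B\theta]$$

gives (13). Now give $\Sigma$ one eigenvalue $\sqrt{xp}$ and make the others equal. In the limit, $\beta=1+x$ and $\tau=x^2$. The ratio $A/B$ is continuous in $x$, with limits $1/c$ at zero and $0$ at infinity. This completes b). In c), $\tau=0$ and $B<A$, so $f$ decreases strictly on $[0,1]$.

For d), let $\hat C=V(\mathbf 1)$, and let $Z$ have rows $z_i^\top$. By (5), $(1-\eta)\hat C\preceq S\preceq(1+\eta)\hat C$. For $j=2,4$, the quantity $(\operatorname{tr}\hat C^j)^{1/(2j)}$ is a Schatten norm of $n^{-1/2}Z\Sigma^{1/2}$. After division by $p^{1/4}$, it is $O(n^{-1/2})$-Lipschitz in $Z$. Wick's formula gives

$$\mathbb E\operatorname{tr}\hat C^2=p(\beta+c)+O(1),\qquad \mathbb E\operatorname{tr}\hat C^4=p^2\tau+O(p^{3/2}),$$

because a product of $r$ traces has coefficient $O(n^{1-r})$ and $\operatorname{tr}\Sigma^3=O(p^{3/2})$. Gaussian concentration shows that $\hat\beta-\beta$ and $\hat\tau-\tau$ are $o(1)$ w.o.p. Hence $\hat k=k^*$ w.o.p. All losses are at most $4p^2$, so the exceptional event contributes $o(1)$. ∎

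When TME itself is wanted, Lemma 1 shows what slows the iteration down: the retained fraction $c$. It can be subtracted at negligible cost.

**Theorem 3** (Accelerated Iteration). Let $U_1=S$, and let $U_{k+1}$ be

$$F(U_k)-\frac pn\,U_k$$

rescaled to trace $p$. Every $U_k$ is almost surely positive definite. Under Assumption 1 and for arbitrary $\Sigma$, w.o.p.,

$$\|U_k-T\|_T\le\sqrt n\,\eta^{k-1}\qquad\text{for all }k\ge2.$$

In particular, $\|U_3-T\|_T\prec n^{-1/2}$.

*Proof.* By Lemma 1a, $U_k$ is a positive multiple of $V(L^{k-1}(v))$, whose weights are positive. Proposition 1a with $a=1$ shows that $\log L(v)-s^*$ is within $O_\prec(n^{-1/2})$ of a constant vector in $\|\cdot\|_\infty$. Nonexpansiveness preserves this at all later steps. Repeated use of (8) gives

$$\|\Pi(\log L^{k-1}(v)-s^*)\|\prec\eta^{k-2}.$$

Write $U_k=V(yw^*)$ with $y$ proportional to $L^{k-1}(v)/w^*$. Then $\operatorname{av}((y-\mathbf 1)/y_1)=0$, so all entries of $y$ are $1+o(1)$. As in Step 3 above, $\|y-\mathbf 1\|\prec\|\Pi y\|\le2\|\Pi\log y\|$. Apply Lemma 2c and enlarge $\eta$. ∎

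The exponent in the local rate is sharp. At $s=0$, each vector $u$ in the proof of Lemma 1 is uniform on the unit sphere of $e_i^\perp$. Hence $\|K(0)\|_F^2\to3$ in probability. By (7), the same holds for the symmetric matrix $K(s^*)$. Its eigenvalues on $\mathbf 1^\perp$ therefore have squares summing to $2+o_P(1)$, and one of them has modulus at least $(\sqrt2-o_P(1))n^{-1/2}$.

## IV. NUMERICAL ILLUSTRATION

The values below are evaluations of (12); we have not run simulations. Take $c=1/2$, with one eigenvalue $\sqrt{xp}$ and the others equal, where $x=0$ stands for $\Sigma=I$. Then $A=x+2$ and $B=4x^2+x+1$. The table gives the limit of $\operatorname{Risk}(\hat\Sigma_k)-\operatorname{Risk}(T)$, with the minimum in bold.

| $x$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| 0 | **−3.00** | −1.75 | −0.94 | −0.48 | −0.25 |
| 1 | 0.00 | **−1.50** | −1.13 | −0.66 | −0.35 |
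| 2 | 11.00 | 0.75 | **−0.81** | −0.70 | −0.43 |
| 3 | 30.00 | 5.00 | 0.00 | **−0.63** | −0.47 |

In this family, the SSCM loses its advantage over TME exactly when the spike reaches $\sqrt p$. At that point the second iterate beats both.

The timings reported in [5] are consistent with Corollary 1. At $p=1000$, TME took about $20$, $60$ and $360$ times as long as the SSCM for $c=0.1$, $0.5$ and $0.9$. Multiplying by $\log(1/c)$ gives the roughly constant values $46$, $41$ and $38$.

## V. CONCLUSION

In the proportional regime, Tyler's iteration interpolates linearly between the SSCM and TME, and the weight on the SSCM decays like $(p/n)^{k-1}$. Under Assumption 2, the risk is a quadratic function of that weight, and stopping early always helps. The dominance of the SSCM found in [5] belongs to the regime in which the best stopping time is one.

Theorems 1 and 3 hold for every shape matrix, but we prove the risk formula only when $\operatorname{tr}\Sigma^2=O(p)$. The stopping rule is optimal among the iterates of (2). Estimators with explicit shrinkage, such as [15], lie outside that family and can have much smaller risk. We do not treat $p/n\to0$, which [8], [9] cover, or $p/n\to1$. We also do not obtain the exponentially small failure probability of [9].

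## APPENDIX: PROOF OF THEOREM 2

We first express the loss through one vector of quadratic forms. We then compute its linear and quadratic terms, and add the risk of the SSCM. Every variable whose expectation we take has a polynomially bounded second moment, so $O_\prec$ errors pass to expectations. In this appendix, $R_i$ and $h_i$ are evaluated at $w=\mathbf 1$, and $Y_i=X_i/\|X_i\|$.

*Step 1: reduction.* Assumption 2 and (5) give $\|v-\mathbf 1\|_\infty\prec n^{-1/2}$, and hence $D\prec1$. Write

$$\hat\Sigma_k=S+c\sum_i\zeta^{(k)}_iY_iY_i^\top,\qquad \zeta^{(k)}=\frac{y_k}{\nu_ky_1}-\mathbf 1.$$

For $k=\infty$, the corresponding vector is $\zeta=w^*/v-\mathbf 1$. All these vectors have mean zero. Put $t_k=1-c^{k-1}$. By (11), $\zeta^{(k)}=(1-\theta_k)\zeta+\rho_k/(\nu_ky_1)$. The bounds on $\rho_k$ and $\nu_k$ therefore give $\|\zeta^{(k)}-t_k\zeta\|\prec n^{-1/2}$, uniformly in $k$.

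Define

$$q_i=\frac1{v_i}-\kappa h_i=z_i^\top J_iz_i,\qquad J_i=\frac\Sigma p-\kappa R_i.$$

Both $1/v_i$ and $\kappa h_i$ equal $1+O_\prec(n^{-1/2})$. Up to entrywise errors $O_\prec(1/n)$, we thus have $\zeta=s^*-\log v$ and $q=\Lambda(0)-\log v$. Equation (8) gives

$$\|\Pi(\Lambda(0)-s^*)\|\prec n^{-1/2}. \tag{14}$$

Expanding the identity $\operatorname{av}(h/(1+h))=c$ about $1/\kappa$ gives $\operatorname{av}(\kappa h)=1+O_\prec(1/n)$. With (5), this shows $\operatorname{av}(q)\prec1/n$. Therefore $\|\zeta-q\|\prec n^{-1/2}$.

Let $S_{-i}=S-cY_iY_i^\top$, and put

$$g_i=Y_i^\top(S_{-i}-\Sigma)Y_i,\qquad \Gamma_{ij}=(Y_i^\top Y_j)^2.$$

Conditioning on $Y_i$ shows that

$$Y_i^\top S_{-i}Y_i=\frac1n\sum_{j\ne i}v_j(Y_i^\top\Sigma^{1/2}z_j)^2=\big(1+O_\prec(n^{-1/2})\big)Y_i^\top\Sigma Y_i.$$

Also $Y_i^\top\Sigma Y_i=v_iz_i^\top\Sigma^2z_i/p\prec1$, so $g_i\prec n^{-1/2}$. For $i\ne j$, we have $\Gamma_{ij}=v_iv_j(z_i^\top\Sigma z_j)^2/p^2\prec1/n$, so $\|\Gamma\|_{\rm op}\prec1$. Expanding the square, and using that $\zeta^{(k)}$ has mean zero, gives

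$$\|\hat\Sigma_k-\Sigma\|_F^2-\|S-\Sigma\|_F^2=2ct_k\,q^\top g+c^2t_k^2\,q^\top\Gamma q+O_\prec(n^{-1/2}). \tag{15}$$

*Step 2: Wishart moments.* The matrix $\Omega=R_1^{-1}$ is standard Wishart with $N=n-1$ degrees of freedom. Its inverse moments are [16]

$$\mathbb ER_1=\frac I{N-p-1},\qquad \mathbb E\operatorname{tr}R_1^2=\frac{p(N-1)}{(N-p)(N-p-1)(N-p-3)}. \tag{16}$$

By the Bartlett decomposition, $\Omega_{aa}(R_1)_{aa}$ has the law of $1+\chi^2_{p-1}/\chi^2_{N-p+1}$, with independent chi-squares. Its mean is $1+(p-1)/(N-p-1)$. Since $\sum_b\Omega_{ab}(R_1)_{ab}=1$, symmetry gives $\mathbb E[\Omega_{ab}(R_1)_{ab}]=-1/(N-p-1)$ for $a\ne b$. Working in an eigenbasis of $\Sigma$, we obtain

$$\mathbb E\operatorname{tr}\big[R_1\Sigma(\Omega/n-I)\Sigma\big]=-\frac{p^2+2\operatorname{tr}\Sigma^2}{n(n-p-2)}=-\frac c\kappa+O(1/n). \tag{17}$$

We also need $\operatorname{tr}J_1\prec1/n$. Let $\sigma_j^2$ be the eigenvalues of $\Omega/n$. For a small constant $\sigma_0>0$, w.o.p. $n\operatorname{tr}R_1=\sum_j\max(\sigma_j,\sigma_0)^{-2}$. The right side is an $O(1)$-Lipschitz function of the Gaussian data. Concentration and (16) give $\kappa\operatorname{tr}R_1=1+O_\prec(1/n)$, as required.

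*Step 3: the linear term.* Put $H=\Sigma^{1/2}(S_{-1}-\Sigma)\Sigma^{1/2}/p$. Then $g_1=v_1z_1^\top Hz_1=z_1^\top Hz_1+O_\prec(1/n)$, and

$$\operatorname{tr}H=\frac1{np}\sum_{j\ne1}v_jz_j^\top\Sigma^2z_j-\beta\prec n^{-1/2}.$$

Both $J_1$ and $H$ are independent of $z_1$. Integrating over $z_1$ gives $\mathbb E\,q^\top g=2n\,\mathbb E\operatorname{tr}(J_1H)+O(\eta)$. We treat the two parts of $J_1$ in turn.

The expansion $v_j=2-z_j^\top\Sigma z_j/p+O_\prec(1/n)$ shows that $\mathbb ES$, which is diagonal in an eigenbasis of $\Sigma$, satisfies

$$\big\|\mathbb ES-\Sigma+2\Sigma^2/p\big\|_F=O(\eta). \tag{18}$$

Indeed, its $a$th diagonal entry is $\lambda_a\mathbb E[v_1z_{1a}^2]=\lambda_a-2\lambda_a^2/p$, up to an error $O(\lambda_a\eta/\sqrt n+n^{-2})$. Since $\mathbb ES_{-1}=(1-1/n)\mathbb ES$ and $\|\Sigma^2\|_F=O(p)$, we get

$$\mathbb E\operatorname{tr}(\Sigma H)=-2\tau+O(\eta).$$

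Next, $S_{-1}=\Sigma^{1/2}(\Omega/n+\Delta)\Sigma^{1/2}$ with $\|\Delta\|_{\rm op}\prec n^{-1/2}$. The contribution of $\Delta$ to $p\operatorname{tr}(R_1H)$ is at most $\|\Delta\|_{\rm op}\|R_1\|_{\rm op}\operatorname{tr}\Sigma^2\prec n^{-1/2}$. By (17), $p\kappa\,\mathbb E\operatorname{tr}(R_1H)=-c+O(\eta)$. Together these give

$$2c\,\mathbb E\,q^\top g=4(c-2\tau)+O(\eta)=2(A-B)+O(\eta). \tag{19}$$

*Step 4: the quadratic term.* By (16), the diagonal of $\Gamma$ contributes

$$c^2n\,\mathbb Eq_1^2=2c^2n\,\mathbb E\operatorname{tr}J_1^2+O(\eta)=2c\Big(\beta-2+\frac1{1-c}\Big)+O(\eta).$$

The main term equals $A-2c$.

For the off-diagonal part, let $R_{12}=(\sum_{j\ge3}z_jz_j^\top)^{-1}$ and $J=\Sigma/p-\kappa R_{12}$. For $i=1,2$, the Sherman–Morrison formula gives

$$|h_i-z_i^\top R_{12}z_i|\le(z_1^\top R_{12}z_2)^2\prec1/n. \tag{20}$$

Since $\operatorname{tr}J\prec1/n$, it follows that $q_i=z_i^\top Jz_i-\operatorname{tr}J+O_\prec(1/n)$. Apply the identity $\mathbb E[(z^\top Jz-\operatorname{tr}J)zz^\top]=2J$ to $z_1$ and then to $z_2$. This gives

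$$c^2n(n-1)\,\mathbb E[q_1q_2\Gamma_{12}]=4\,\mathbb E\|\Sigma^{1/2}J\Sigma^{1/2}\|_F^2+O(\eta)=4\tau+O(\eta).$$

The last step uses $\|\Sigma^{1/2}R_{12}\Sigma^{1/2}\|_F\le\|R_{12}\|_{\rm op}\|\Sigma\|_F\prec n^{-1/2}$. Hence $c^2\mathbb E\,q^\top\Gamma q=B+O(\eta)$.

*Step 5: conclusion.* As in [5], independence of the $Y_i$ gives the exact formula

$$\operatorname{Risk}(S)=pc-\tfrac1n\|\mathbb ES\|_F^2+\|\mathbb ES-\Sigma\|_F^2.$$

By (18), this equals $pc-c\beta+4\tau+O(\eta)$. Equations (15) and (19), with Step 4, now yield

$$\operatorname{Risk}(\hat\Sigma_k)=pc-c\beta+4\tau+2(A-B)t_k+Bt_k^2+O(\eta).$$

Substituting $t_k=1-c^{k-1}$ gives (12). ∎

# Supplement

## S1. PROOF OF PROPOSITION 1

First fix $a$, and write $w=w_a$ and $R=M_w^{-1}$. Each weight depends only on its own observation, so $R_i$ is independent of $z_i$. Since $\|1/w\|_\infty\prec1$, we have $\|R\|_{\rm op}\le\|R_i\|_{\rm op}\prec1/n$.

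*Part a).* The matrix $R_i-R$ has rank one. Hence (3) gives

$$h_i=\operatorname{tr}R+O_\prec(n^{-1/2}).$$

We bound $\operatorname{tr}R$ using the identity $\operatorname{av}(wh/(1+wh))=c$ from Lemma 1b. By convexity and (5), $\operatorname{av}(1/w)\le2$. Thus

$$1-c=\operatorname{av}\Big(\frac1{1+wh}\Big)\le\frac2{\min_ih_i}.$$

By (4), there is a constant $t\ge1$ such that w.o.p. at most $cn/2$ of the $v_i$ exceed $t$. The same identity then gives $c\le c/2+t\max_ih_i$. Therefore $\operatorname{tr}R\asymp1$, and we may take $\gamma_a=1/(\kappa\operatorname{tr}R)$. For $a=0$, the identity forces $\min_ih_i\le1/\kappa\le\max_ih_i$, so $\gamma_0=1$ also works.

*Part b).* For $j\ne i$, independence gives

$$w_j(z_i^\top R_iz_j)^2\prec w_j\|R_iz_j\|^2\le\|R_i\|_{\rm op}\,w_jz_j^\top R_iz_j\le\|R_i\|_{\rm op}.$$

Now use (6) and $h_i\asymp1$.

*Part c).* Put $x=\dot s_a$. By (6), $h_i(Kx)_i=z_i^\top N_iz_i$, where

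$$N_i=R_i\Big(\sum_{j\ne i}x_jw_jz_jz_j^\top\Big)R_i$$

is independent of $z_i$. The vectors $\sqrt{w_j}R_i^{1/2}z_j$, $j\ne i$, are the rows of a matrix with orthonormal columns. Hence $\|N_i\|_F\le\|R_i\|_{\rm op}\|x\|\prec\|x\|/n$. The same bound holds for $N_0=RM_{xw}R$.

The difference $N_i-N_0$ has rank at most three, so its trace is $O_\prec(\|x\|/n)$. Also $\operatorname{tr}N_0\prec\|x\|/\sqrt n$. By (3) and part a),

$$(Kx)_i=\frac{\operatorname{tr}N_0}{\operatorname{tr}R}+O_\prec(\|x\|/n).$$

The first term does not depend on $i$, and $\|x\|\prec\|v-\mathbf 1\|$. This proves c).

*Uniformity in $a$.* The bounds on $v$ and on the Wishart eigenvalues do not involve $a$. Use (3) with $t=\log^3n$ and take a union bound over a grid of mesh $e^{-3\log^2n}$. By (5), $\|\dot s_a\|_\infty\le e^{2\log^2n}$. Moving to the nearest grid point therefore changes $s_a$ by at most $e^{-\log^2n}$ in $\|\cdot\|_\infty$. By Lemma 1 and the formula $\dot s_a=(v-\mathbf 1)e^{-s_a}$, the effect on a)–c) is negligible.

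*Part d).* At $w=\mathbf 1$, the projector $P$ has the law of $OP_0O^\top$, where $P_0$ is a fixed projector and $O$ is Haar distributed on $SO(n)$. If $f$ is $b$-Lipschitz on $SO(n)$ in Frobenius norm, then [17, Theorem 5.17]

$$\mathbb P(|f-\mathbb Ef|>t)\le2e^{-nt^2/(Cb^2)}.$$

Define $\Theta_{ij}=\min(P_{ij}^2,\eta^2)$ for $i\ne j$, and $\Theta_{ii}=0$. For unit vectors $x,y$, the function $x^\top\Theta y$ is $4\eta$-Lipschitz in $O$. A union bound over two $1/4$-nets, each of size at most $9^n$, gives $\|\Theta-\mathbb E\Theta\|_{\rm op}\le C\eta$ w.o.p.

By symmetry, $\mathbb E\Theta=m(\mathbf 1\mathbf 1^\top-I)$ with $0\le m\le\eta^2$. Hence $\|\Theta\Pi\|_{\rm op}\prec n^{-1/2}$. By b), the truncation is inactive w.o.p., so

$$K(0)=\operatorname{diag}\big(\ell_i(1-\ell_i)\big)^{-1}\Theta.$$

Part a) gives $\ell_i=c+o(1)$ uniformly in $i$, which proves d). ∎

## S2. PROOF OF PROPOSITION 2

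By Lemma 2c, $D\asymp\|v/w^*-\mathbf 1\|$.

*Upper bound and sharpness.* For $t\ge1$, (4) gives

$$\mathbb P\big(\max_iv_i>tn^2\big)\le\sqrt{e/t},\qquad \mathbb E\sum_i\min(v_i,tn^2)^2\le Ct^{3/2}n^4.$$

Hence $D=O_P(n^2)$. If $\|\Sigma\|_{\rm op}\ge p(1-n^{-3})$, then in an ordered eigenbasis of $\Sigma$ we have $1/v_i\le z_{i1}^2+n^{-3}\max_jz_{ij}^2$. Since $\min_iz_{i1}^2=O_P(n^{-2})$, it follows that $n^2/D=O_P(1)$.

*Lower bound.* Fix a small $\delta>0$, and put $\phi=\log v-\Lambda(0)$. Thus $\phi_i=\log(\kappa h_iv_i)$, with $h_i$ and $R_i$ evaluated at $w=\mathbf 1$. By (14), whose proof does not use Assumption 2, the event $D\le\delta$ implies $\|\Pi\phi\|\le C\delta$ outside an event of vanishing probability. The entries of $\phi$ are exchangeable. Markov's inequality, conditional on their unordered values, therefore gives

$$\mathbb P(D\le\delta)\le2\,\mathbb P\big(|\phi_1-\phi_2|\le C\delta/\sqrt n\big)+o(1).$$

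By (20), $\phi_2=\psi+O_\prec(1/n)$, where $\psi=\log(\kappa v_2z_2^\top R_{12}z_2)$ is independent of $z_1$. Since $\kappa h_1\asymp1$, the last event implies, again outside an event of vanishing probability,

$$|z_1^\top Jz_1|\le C\delta/\sqrt n,\qquad J=\kappa R_1-e^\psi\Sigma/p.$$

In an eigenbasis of $\Sigma$, the off-diagonal entries of $J$ are those of $\kappa R_1$. The Marčenko–Pastur law and the eigenvalue bounds give $p\kappa^2\operatorname{tr}R_1^2=1/(1-c)+o_P(1)$. Each $1/(R_1)_{aa}$ is $\chi^2_{n-p}$, so $p\kappa^2\sum_a(R_1)_{aa}^2=1+o_P(1)$. Therefore

$$p\|J\|_F^2\ge\frac c{1-c}-o_P(1).$$

The Carbery–Wright inequality [18] states that a nonzero quadratic polynomial $f$ of a Gaussian vector satisfies $\mathbb P(|f|\le t(\mathbb Ef^2)^{1/2})\le C\sqrt t$. Apply it to $f=z_1^\top Jz_1$, conditionally on $z_2,\dots,z_n$, using $\mathbb Ef^2\ge2\|J\|_F^2$. We obtain $\mathbb P(D\le\delta)\le C\sqrt\delta+o(1)$, uniformly in $\Sigma$. ∎
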